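\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{thmtools,thm-restate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\Rbar}{\overline{R}}
\DeclareMathOperator{\dist}{dist}

\title{Multi-objective Bandits: A Short Proof of the Regret Bound\\
for the Generalized Gini Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the bandit problem in which costs are vectors and the learner is
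judged by the Generalized Gini Index (GGI) of its average cost. Busa-Fekete,
Sz\"or\'enyi, Weng and Mannor gave a high-probability $\tilde O(T^{-1/2})$
regret bound for \textsc{MO-OGDE}, a gradient method with forced exploration.
We give a short, self-contained proof of their theorem, for the same algorithm
and with the same constant. The idea is to compare the learner, in each round,
with the optimal policy nearest to its own running average. This bounds the
regret in terms of its earlier values, and two substitutions finish the proof.
A third substitution saves a factor $\ln T$ and gives a leading term that does
not depend on the arm distributions.
\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, a learner pulls one of $K$ arms per round
and sees only the random cost of that arm. In many applications the cost has
several components, such as the wear on the different cells of a battery, and
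these should be kept both small and balanced. \citet{BSWM17} expressed this
goal through the Generalized Gini Index (GGI) of \citet{Weymark81}. Their
algorithm, \textsc{MO-OGDE}, runs online gradient descent on an empirical
version of the objective. Their main theorem bounds its pseudo-regret by
$\tilde O(T^{-1/2})$ for all large $T$.

The theorem is delicate because the algorithm uses no confidence bounds and
guarantees each arm only about $\sqrt T$ pulls, which suggests a rate of
$T^{-1/4}$. The original proof gets past this rate by arguing that, after a
burn-in period, the arms supporting some extreme point of the optimal set are
pulled at a linear rate. It also needs a long decoupling argument to control
the estimation error along the trajectory.

In this paper we dispense with both arguments. Gradient descent can compete
with a comparator that moves slowly, so we let the comparator be the
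projection of the learner's average policy onto the optimal set. The average
policy is always well estimated, because it describes where the samples were
taken. Its projection is almost as well estimated, the difference being
controlled by the regret itself. The result is a single recursive inequality,
valid from the first round, from which the theorem follows in a few lines.

Sections~\ref{sec:setup}--\ref{sec:regret} fix the model, the objective and
the notions of regret. Section~\ref{sec:main} recalls the algorithm and
presents the analysis. Section~\ref{sec:related} discusses earlier work, and
Section~\ref{sec:conc} concludes. The deferred proofs are given in full in the
appendix.

\section{Formal setup}\label{sec:setup}

There are $K\ge2$ arms and $D$ objectives. Each arm $k$ carries an i.i.d.\
sequence of cost vectors in $[0,1]^D$ with mean $\bmu_k$, and its $n$th pull
reveals the $n$th vector. The sequences of different arms are independent,
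while the components of one vector may be dependent. In round $t$ the learner
pulls arm $k_t$ and observes $\mathbf X^{(t)}_{k_t}$. After $t$ rounds, arm
$k$ has been pulled $T_k(t)$ times and has empirical mean
$\widehat\bmu_k^{(t)}$. The $D\times K$ matrices with columns $\bmu_k$ and
$\widehat\bmu_k^{(t)}$ are written $\bmu$ and $\widehat\bmu^{(t)}$.

Norms and distances are Euclidean. We write $\Pi_C$ for the projection onto a
nonempty closed convex set $C$, and recall that $\Pi_C$ is $1$-Lipschitz and
that $\dist(\cdot,C)$ is convex.

\section{Generalized Gini Index}

Fix weights $1\ge w_1\ge\dots\ge w_D\ge0$, not all zero. The GGI of a cost
vector $\mathbf x$ is
\[
G_\bw(\mathbf x)=\max_{\pi}\sum_{d=1}^D w_d\,x_{\pi(d)},
\]
where $\pi$ ranges over the permutations of the objectives. Any $\pi$ that
sorts $\mathbf x$ in decreasing order attains the maximum. Thus $G_\bw$ is
convex and piecewise linear, and it maps $[0,1]^D$ into $[0,D]$. Its Lipschitz
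constant is denoted by $L>0$.

\section{Optimal policy}

A policy is a point $\balpha$ of the probability simplex $\Delta_K$, a set of
diameter $\sqrt2$. Its true and estimated values are
\[
f(\balpha)=G_\bw(\bmu\balpha),\qquad
f^{(t)}(\balpha)=G_\bw(\widehat\bmu^{(t)}\balpha).
\]
Both are convex in $\balpha$. The minimizers of $f$ over $\Delta_K$ form a
nonempty compact convex set $\Delta_K^*$, and $\balpha^*$ denotes any of them.
We do not assume that the minimizer is unique.

\section{Regret}\label{sec:regret}

Let $\balpha^{(t)}$ be the conditional distribution of $k_t$ given the past,
and let $\bar\balpha^{(T)}=\frac1T\sum_{t=1}^T\balpha^{(t)}$. Following
\citet{BSWM17}, the regret and the pseudo-regret are
\[
R^{(T)}=G_\bw\Big(\frac1T\sum_{t=1}^T\mathbf X_{k_t}^{(t)}\Big)-f(\balpha^*),
\qquad
\Rbar^{(T)}=f(\bar\balpha^{(T)})-f(\balpha^*).
\]
Note that $0\le\Rbar^{(T)}\le D$.

\section{Learning algorithm and its analysis}\label{sec:main}

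\subsection{\textsc{MO-OGDE}}

For $\delta\in(0,1)$, define
\[
c=\frac{\sqrt{2\ln(2/\delta)}}{1-1/\sqrt K}>1,\qquad
\eta_t=\min\Big\{1,\frac c{\sqrt t}\Big\},\qquad
\Delta_K^{\eta}=\{\balpha\in\Delta_K:\ \alpha_k\ge\eta/K\text{ for all }k\}.
\]
Algorithm~\ref{alg} uses the subgradient $\bg^{(t)}$ of $f^{(t)}$ at
$\balpha^{(t)}$ with entries $\sum_d w_d\,\widehat\mu^{(t)}_{k,\pi(d)}$, where
$\pi$ sorts $\widehat\bmu^{(t)}\balpha^{(t)}$ in decreasing order and ties are
broken arbitrarily. These entries lie in $[0,D]$, so
$\|\bg^{(t)}\|\le D\sqrt K$.

\begin{algorithm}[ht]
\caption{\textsc{MO-OGDE}$(\delta)$ of \citet{BSWM17}}\label{alg}
\begin{algorithmic}[1]
\State In rounds $t=1,\dots,K$, pull arm $t$
\State $\balpha^{(K+1)}\gets(1/K,\dots,1/K)$
\For{$t=K+1,K+2,\dots$}
\State Draw $k_t\sim\balpha^{(t)}$, observe its cost, and form
$\widehat\bmu^{(t)}$ and $\bg^{(t)}$
\State $\balpha^{(t+1)}\gets
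\Pi_{\Delta_K^{\eta_t}}\big(\balpha^{(t)}-\eta_t\bg^{(t)}\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

We have made two conventions explicit. First, $\eta_t$ is capped at $1$,
since $\Delta_K^\eta$ is empty for $\eta>1$; the original analysis also
assumes $\eta_t\le1$. Second, for $t\le K$ the policy $\balpha^{(t)}$ is the
$t$th basis vector. Treating these $K$ policies as uniform would give the same
$\bar\balpha^{(T)}$ for every $T\ge K$.

\subsection{Regret analysis}

To pass from the estimates $f^{(t)}$ to $f$, one must control $f^{(t)}-f$ at
the policy played and at the comparator. The comparator is the hard case: a
fixed optimal policy may rest on arms that the learner seldom pulls. We will
therefore let it move within $\Delta_K^*$. The following is Theorem~1 of
\citet{BSWM17}, here with one event serving all horizons. As in the original,
how large $T$ must be depends on the instance.

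\begin{restatable}{theorem}{mainthm}\label{thm:main}
There is a deterministic $T_0=T_0(\bmu,\bw,\delta)$ such that, with
probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
f\Big(\frac1T\sum_{t=1}^T\balpha^{(t)}\Big)-f(\balpha^*)
\le 2L\sqrt{\frac{6D\ln^3(8DKT^2/\delta)}{T}}
\qquad\text{for all }T\ge T_0 .
\]
\end{restatable}

We abbreviate $\ell_t=\ln(8DKt^2/\delta)$ and proceed in four steps.

\paragraph{Step 1}
Gradient descent keeps its $O(\sqrt n)$ guarantee over $n$ rounds if the
comparator moves by $O(1/t)$ in round $t$. The statement is deterministic, so
the comparator may depend on the run.

\begin{restatable}{lemma}{lemogd}\label{lem:ogd}
Let $\bu^{(t)}\in\Delta_K$ satisfy $\|\bu^{(t+1)}-\bu^{(t)}\|\le\sqrt2/t$ for
all $t>K$. Then, for every $n$,
\[
\sum_{K<t\le n}\big(f^{(t)}(\balpha^{(t)})-f^{(t)}(\bu^{(t)})\big)
\le(7+3cKD^2)\sqrt n .
\]
\end{restatable}

The proof, in Appendix~\ref{app:ogd}, is the telescoping argument of
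\citet{Zinkevich03}.

\paragraph{Step 2}
We measure the accuracy of the estimates by the total probability given to
each arm, in place of its number of pulls. Put
\[
A_k(t)=\sum_{s=1}^t\alpha_k^{(s)}=t\,\bar\alpha_k^{(t)},
\qquad
W_t(\balpha)=\sum_{k=1}^K\frac{\alpha_k}{\sqrt{A_k(t)}}\quad(t>K).
\]

\begin{restatable}{lemma}{lemconc}\label{lem:conc}
With probability at least $1-\delta$, for all $t>K$ and all
$\balpha\in\Delta_K$,
\[
|f^{(t)}(\balpha)-f(\balpha)|\le L\sqrt{3D\ell_t}\;W_t(\balpha).
\]
\end{restatable}

This is the only probabilistic step; see Appendix~\ref{app:conc}.

\paragraph{Step 3}
Because $f$ is piecewise linear, a nearly optimal policy is near an optimal
one. This fact is classical, and the following proof suffices here.

\begin{claim}\label{clm:sharp}
There is a finite $H=H(\bmu,\bw)\ge0$ such that
$\dist(\balpha,\Delta_K^*)\le H\,(f(\balpha)-f(\balpha^*))$ for all
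$\balpha\in\Delta_K$.
\end{claim}
\begin{proof}
The possible orderings of the components of $\bmu\balpha$ cover $\Delta_K$ by
finitely many polytopes, on each of which $f$ is linear. Choose $H$ so that
the inequality holds at their finitely many vertices; at an optimal vertex
both sides vanish. On each polytope the left side is convex and the right side
is affine, so the inequality holds throughout.
\end{proof}

Our comparator is
\[
\bu^{(t)}=\Pi_{\Delta_K^*}\big(\bar\balpha^{(t)}\big).
\]
It is optimal, it moves no faster than the running average, and by
Claim~\ref{clm:sharp} it lies within $H\Rbar^{(t)}$ of that average.
Appendix~\ref{app:rec} combines these three facts with the two lemmas to
obtain the following inequality.

\begin{restatable}{proposition}{proprec}\label{prop:rec}
On the event of Lemma~\ref{lem:conc}, for all $1\le n\le T$,
\[
\Rbar^{(n)}\le\frac{P}{\sqrt n}+\frac{Q}{4n}\sum_{t=1}^n t^{-1/4}\,\Rbar^{(t)},
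\]
where $P=4L\sqrt{3DK\ell_T}+7+4cKD^2$ and $Q=4HKL\sqrt{3D\ell_T}$.
\end{restatable}

\paragraph{Step 4}
Substituting the trivial bound $\Rbar^{(t)}\le D$ into the right side gives
the rate $n^{-1/4}$. Substituting that rate gives $n^{-1/2}$, and with it
Theorem~\ref{thm:main}. The calculation is in Appendix~\ref{app:main}, where
one more substitution yields a sharper bound.

\begin{corollary}\label{cor:sharp}
With probability at least $1-\delta$, for all $T\ge1$,
\[
\Rbar^{(T)}\le4L\sqrt{\frac{3DK\ell_T}{T}}+\frac{7+4cKD^2}{\sqrt T}
+\frac{Q(P+QP+Q^2D)}{T^{3/4}} .
\]
\end{corollary}

The arm distributions enter only through the last term. For fixed
$K,D,\bw,\delta$ that term is $O((1+H)^3\ell_T^{3/2}T^{-3/4})$, so $T_0$ can
be taken polynomial in $H$. By comparison, the last step of the original proof
needs $\ell_T$ to exceed a multiple of $H^4$, with $H$ the best constant in
Claim~\ref{clm:sharp}.

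\subsection{Regret vs.\ pseudo-regret}

The bounds above carry over to $R^{(T)}$ by the next claim.

\begin{claim}
For each $T$, with probability at least $1-\delta$, we have
$|R^{(T)}-\Rbar^{(T)}|\le L\sqrt{D\ln(2D/\delta)/(2T)}$.
\end{claim}
\begin{proof}
Given the past, $\mathbf X^{(t)}_{k_t}\in[0,1]^D$ has mean
$\bmu\balpha^{(t)}$. Apply the Hoeffding--Azuma inequality
(Appendix~\ref{app:conc}) with $x=\sqrt{T\ln(2D/\delta)/2}$ to each of the $D$
components, and use that $G_\bw$ is $L$-Lipschitz.
\end{proof}

\section{Related work}\label{sec:related}

The only earlier proof of Theorem~\ref{thm:main} that we know of is that of
\citet{BSWM17}. From it we keep the split into optimization and estimation
errors, the inequality of Claim~\ref{clm:sharp} (their Lemma~3, with
$H=1/g^*$), and the plan of improving a $T^{-1/4}$ rate to $T^{-1/2}$. What is
new is the choice of comparator and the recursion it produces. Given
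Lemma~\ref{lem:conc}, the one-line estimate~\eqref{eq:played} takes the place
of their decoupling argument (their Appendix~B). The
estimate~\eqref{eq:comp} takes the place of their extreme points, burn-in time
and linear lower bounds on pull counts (their Appendix~C). The moving
comparator also settles a delicate point there. The optimal policy is chosen
near the average at time $T$, and is then used as if it were near the averages
at all earlier times. That step needs a further argument when the optimum is
not unique.

\citet{AD14} had already obtained $\tilde O(T^{-1/2})$ regret, uniformly over
instances, for Lipschitz concave functions of the average reward vector. Later
work on related objectives includes \citet{BP17}, \citet{Do23} and
\citet{PFS26}. These papers analyze other algorithms, mostly optimistic ones.
Optimism gives the estimation error at the comparator a favorable sign, so the
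difficulty treated here does not arise, and their results do not apply to
\textsc{MO-OGDE}. \citet{Erraqabi17} do use forced exploration, and also pass
from $T^{-1/4}$ to $T^{-1/2}$. Their objective is strongly concave and its
optimum gives positive weight to every arm.

The individual tools are standard. Moving comparators go back to
\citet{Zinkevich03}; see also \citet{HW13}. Shrinking the comparator into a
smaller feasible set is done by \citet{FKM05}. The supermartingale in
Lemma~\ref{lem:conc} is used by \citet{DLB17}, and \eqref{eq:played} is the
familiar sum of confidence widths from the analysis of optimistic algorithms.
Claim~\ref{clm:sharp} is a case of the error bound of \citet{Hoffman52}, known
in optimization as weak sharpness of the minimum \citep{BF93}. Inequalities
that bound the regret by itself appear, in a different form, in
\citet{ZS21}.

\section{Conclusion and future work}\label{sec:conc}

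We derived the regret bound of \textsc{MO-OGDE} from one recursive inequality,
obtained by comparing the learner with the optimal policy nearest to its
average. Of the GGI we used only that it is convex, Lipschitz and piecewise
linear. It would be interesting to find the true order of the
instance-dependent term in Corollary~\ref{cor:sharp}, and to try the same
comparator in multi-objective reinforcement learning.

\appendix

\section{Proof of Lemma~\ref{lem:ogd}}\label{app:ogd}

\lemogd*

\begin{proof}
Assume $n>K$, as otherwise the sum is empty. We have
$1/\sqrt t\le\eta_t\le c/\sqrt t$. Since $\sqrt t\,\eta_t$ is nondecreasing,
also
\[
0\le\eta_t-\eta_{t+1}\le\eta_t\big(1-\sqrt{t/(t+1)}\big)\le 1/(2t).
\]
Let $\mathbf p$ be the uniform policy, which is within distance $1$ of every
point of $\Delta_K$. Set
$\bv^{(t)}=(1-\eta_t)\bu^{(t)}+\eta_t\mathbf p\in\Delta_K^{\eta_t}$. Then
$\|\bv^{(t)}-\bu^{(t)}\|\le\eta_t$ and
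\[
\|\bv^{(t+1)}-\bv^{(t)}\|
\le\|\bu^{(t+1)}-\bu^{(t)}\|+(\eta_t-\eta_{t+1})\le 2/t .
\]
Put $z_t=\|\balpha^{(t)}-\bv^{(t)}\|^2\le2$. On $\Delta_K$, the squared
distance to $\balpha^{(t+1)}$ is $2\sqrt2$-Lipschitz. Moreover, the projection
onto $\Delta_K^{\eta_t}$ does not increase the distance to $\bv^{(t)}$. Hence
\[
z_{t+1}\le\|\balpha^{(t+1)}-\bv^{(t)}\|^2+\frac6t
\le z_t-2\eta_t\langle\bg^{(t)},\balpha^{(t)}-\bv^{(t)}\rangle
+\eta_t^2KD^2+\frac6t .
\]
By convexity, and because
$\langle\bg^{(t)},\bv^{(t)}-\bu^{(t)}\rangle\le\eta_tD\sqrt K\le\eta_tKD^2$,
\[
f^{(t)}(\balpha^{(t)})-f^{(t)}(\bu^{(t)})
\le\langle\bg^{(t)},\balpha^{(t)}-\bu^{(t)}\rangle
\le\frac{z_t-z_{t+1}}{2\eta_t}+\frac3{t\eta_t}+\frac32\eta_tKD^2 .
\]
Sum over $K<t\le n$. As $0\le z_t\le2$ and $1/\eta_t$ is nondecreasing, the
first terms add up to at most $1/\eta_n\le\sqrt n$. As
$\sum_{t\le n}t^{-1/2}\le2\sqrt n$, the second and third add up to at most
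$6\sqrt n$ and $3cKD^2\sqrt n$.
\end{proof}

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

We use two textbook inequalities.
\begin{itemize}
\item \emph{Hoeffding--Azuma} \citep{Hoeffding63}. If
$Y_1,\dots,Y_n\in[0,1]$ are adapted to a filtration $(\mathcal F_t)$ and
$x>0$, then
$\mathbb P\big[\,|\sum_{t\le n}(Y_t-\mathbb E[Y_t\mid\mathcal F_{t-1}])|\ge x\big]
\le2e^{-2x^2/n}$.
\item \emph{Maximal inequality} \citep{Ville39}. A nonnegative supermartingale
that starts at $1$ ever reaches $x>0$ with probability at most $1/x$.
\end{itemize}

\lemconc*

\begin{proof}
For given $k,d,n$, the mean of the first $n$ costs of arm $k$ in objective $d$
differs from $\mu_{k,d}$ by more than $\sqrt{\ell_n/(2n)}$ with probability at
most $2e^{-\ell_n}=\delta/(4DKn^2)$. Summed over all $k,d,n$, this is less
than $\delta/2$.

Given the past, $\exp(-\mathbf 1(k_t=k))$ has mean
$1-(1-1/e)\alpha_k^{(t)}\le\exp(-\alpha_k^{(t)}/2)$. Thus
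$\exp(A_k(t)/2-T_k(t))$ is a supermartingale starting at $1$. By the maximal
inequality, except with probability $\delta/2$,
\[
A_k(t)\le2T_k(t)+2\ln(2K/\delta)\le2T_k(t)+2\ell_t
\qquad\text{for all }k\text{ and }t\ge1 .
\]

Outside these two exceptional events, let $t>K$ and
$\varepsilon=|\widehat\mu_{k,d}^{(t)}-\mu_{k,d}|$. Then
$2T_k(t)\varepsilon^2\le\ell_t$ and $\varepsilon\le1$, so
$A_k(t)\varepsilon^2\le3\ell_t$. Summing over $d$ gives
$\|\widehat\bmu_k^{(t)}-\bmu_k\|\le\sqrt{3D\ell_t/A_k(t)}$. The lemma follows
from
$|f^{(t)}(\balpha)-f(\balpha)|\le L\sum_k\alpha_k\|\widehat\bmu_k^{(t)}-\bmu_k\|$.
\end{proof}

\section{Proof of Proposition~\ref{prop:rec}}\label{app:rec}

\proprec*

\begin{proof}
The comparator $\bu^{(t)}=\Pi_{\Delta_K^*}(\bar\balpha^{(t)})$ meets the
hypothesis of Lemma~\ref{lem:ogd}, because
\[
\|\bu^{(t+1)}-\bu^{(t)}\|\le\|\bar\balpha^{(t+1)}-\bar\balpha^{(t)}\|
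=\frac{\|\balpha^{(t+1)}-\bar\balpha^{(t)}\|}{t+1}\le\frac{\sqrt2}{t}.
\]
Since $f$ is convex and every $\bu^{(t)}$ is optimal,
$n\Rbar^{(n)}\le\sum_{t\le n}(f(\balpha^{(t)})-f(\bu^{(t)}))$. The terms with
$t\le K$ contribute at most $D\min\{K,n\}\le cKD^2\sqrt n$. In the others,
replace $f$ by $f^{(t)}$ using Lemma~\ref{lem:conc}, and apply
Lemma~\ref{lem:ogd}:
\begin{equation}\label{eq:split}
n\Rbar^{(n)}\le(7+4cKD^2)\sqrt n
+L\sqrt{3D\ell_T}\sum_{K<t\le n}\big(W_t(\balpha^{(t)})+W_t(\bu^{(t)})\big).
\end{equation}

\emph{The policies played.} Since $\sum_kA_k(t)=t$, Cauchy--Schwarz gives
$\sum_k\sqrt{A_k(t)}\le\sqrt{Kt}$. Also
$(a-b)/\sqrt a\le2(\sqrt a-\sqrt b)$ for $0<b\le a$. Therefore
\begin{equation}\label{eq:played}
\sum_{K<t\le n}W_t(\balpha^{(t)})
=\sum_k\sum_{K<t\le n}\frac{A_k(t)-A_k(t-1)}{\sqrt{A_k(t)}}
\le2\sum_k\sqrt{A_k(n)}\le2\sqrt{Kn}.
\end{equation}

\emph{The comparator.} For $t>K$, forced exploration gives
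$A_k(t)\ge1+(t-K)\eta_t/K\ge t\eta_t/K\ge\sqrt t/K$. The linear function $W_t$
thus has Lipschitz constant $(\sum_k1/A_k(t))^{1/2}\le Kt^{-1/4}$. At the
running average its value is
$W_t(\bar\balpha^{(t)})=\frac1t\sum_k\sqrt{A_k(t)}\le\sqrt{K/t}$. By
Claim~\ref{clm:sharp},
\begin{equation}\label{eq:comp}
W_t(\bu^{(t)})
\le W_t(\bar\balpha^{(t)})+Kt^{-1/4}\|\bu^{(t)}-\bar\balpha^{(t)}\|
\le\sqrt{K/t}+HKt^{-1/4}\,\Rbar^{(t)} .
\end{equation}

By \eqref{eq:played} and \eqref{eq:comp}, the sum in \eqref{eq:split} is at
most $4\sqrt{Kn}+HK\sum_{t\le n}t^{-1/4}\Rbar^{(t)}$. Dividing
\eqref{eq:split} by $n$ finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:sharp}}
\label{app:main}

\mainthm*

\begin{proof}
Work on the event of Lemma~\ref{lem:conc} and fix $T$. Suppose that
$\Rbar^{(t)}\le Mt^{-\gamma}$ for all $t\le T$, where $0\le\gamma\le1/2$.
Since $\sum_{t\le n}t^{-\gamma-1/4}\le4n^{3/4-\gamma}$,
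Proposition~\ref{prop:rec} gives
\begin{equation}\label{eq:boost}
\Rbar^{(n)}\le Pn^{-1/2}+QMn^{-\gamma-1/4}\qquad\text{for all }n\le T .
\end{equation}
Taking $\gamma=0$ and $M=D$ yields $\Rbar^{(n)}\le(P+QD)n^{-1/4}$. We may
therefore take $\gamma=1/4$ and $M=P+QD$, which yields
\[
\Rbar^{(n)}\le(P+QP+Q^2D)\,n^{-1/2}\qquad\text{for all }n\le T .
\]
Set $n=T$. The numbers $P$ and $Q$ are deterministic and $O(\sqrt{\ell_T})$,
so $P+QP+Q^2D=O(\ell_T)$. This is at most $2L\sqrt{6D}\,\ell_T^{3/2}$ for all
$T$ beyond some $T_0(\bmu,\bw,\delta)$, as the theorem requires.
\end{proof}

Corollary~\ref{cor:sharp} is \eqref{eq:boost} with $\gamma=1/2$,
$M=P+QP+Q^2D$ and $n=T$.

\end{document}
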